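# Orthant-Based Newton Methods Can Fail on the Lasso: A Sharp Backtracking Threshold and a One-Step Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthant-based Newton methods solve $\ell_1$-regularized problems by computing a Newton direction on one orthant face and backtracking along its projection. They work well in practice, but their global convergence without a safeguard has been an open question. We show that they can fail, even with exact Hessians on a strongly convex Lasso problem. With quadratic interpolation in the line search, there is an open set of three-variable problems on which the method, started at the origin, converges to a non-optimal point. With a fixed backtracking factor $\beta$ and the standard acceptance test, convergence is guaranteed for all convex losses and all uniformly bounded scaling matrices with eigenvalue ratio $\kappa$ if and only if
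$$\beta>\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .$$
For step halving, the critical value is $\kappa=17+12\sqrt2$. We then prove that one additional trial step, or a random shift of the trial steps, restores convergence for every $\kappa$. The resulting rates are dimension-free, and local quadratic convergence holds without strict complementarity. The threshold and the global rates also hold for the projected Newton method with exact active sets.

## 1. Introduction

Second-order algorithms for $\ell_1$-regularized learning fall into two groups. Proximal Newton methods minimize a non-smooth model at every iteration. Orthant-based methods use the fact that the objective is smooth on each orthant face, so an iteration needs only a linear solve and a projection. The first method of this type, OWL-QN (Andrew & Gao, 2007), also *aligns* its direction: it deletes each entry whose sign disagrees with the negative pseudo-gradient. Alignment distorts the Newton step, and later orthant-based Newton methods omit it (Byrd et al., 2012; 2013; Olsen et al., 2012).

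Gong & Ye (2015) explained why the original analysis of OWL-QN is invalid. They obtained convergence by switching to a proximal gradient step when a small coordinate is heading toward zero. As motivation, they quoted Schmidt et al. (2011) and Byrd et al. (2013) on the lack of a convergence proof. The second quotation concerns a different algorithm from OWL-QN. It comes from Section 5.3 of Byrd et al. (2013), which describes the *unaligned* method and warns that its steps can be arbitrarily small. Bottou et al. (2018) also record the lack of guarantees for popular orthant-based implementations. The unaligned method is the subject of this paper.

The concern goes back to bound-constrained optimization. Wolfe (1972) made a gradient method jam on an objective with a non-Lipschitz gradient, and Bertsekas (1982) guarded the projected Newton method against jamming with an $\epsilon$-active set. The convergent methods we know of all alter the Newton iteration:

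- Wu & Xie (2024; 2025) treat nearly active coordinates separately.
- Gong & Ye (2015), Keskar et al. (2016) and Nghia et al. (2026) add proximal gradient steps.
- Chen et al. (2017) release zero coordinates only in separate gradient iterations.

Keskar et al. (2016) remark that their method may fail without its safeguard. We know of no earlier counterexample for the plain Newton iteration on a strongly convex quadratic, and no characterization of the line searches that make it converge.

We prove three main results.

1. **Failure can be stable.** With an interpolating line search, the Newton iteration fails on an open set of Lasso problems. It also fails from an open set of starting points on *every* nondegenerate two-variable Lasso problem that selects one of two features with correlation above $\sqrt{15}/4$ (Theorem 2).
2. **Geometric backtracking has an exact threshold.** No fixed factor $\beta$ works for all problems. A fixed list of trial steps does so exactly when its consecutive ratios tend to one (Corollary 1).
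3. **Only the line search needs repair.** One extra trial step gives dimension-free rates, including for non-convex losses, with no change to the direction or the active set (Theorems 3 and 4).

The extra trial step is related to that of Chen et al. (2017), who test the first breakpoint of the projected path and use the fact that at most $n$ coordinates can vanish in succession. A similar count of drop steps is standard for Frank–Wolfe variants (Lacoste-Julien & Jaggi, 2015). We use a weighted quantile of the breakpoints and replace counting by a potential function. This allows coordinates to be released and dropped in the same iteration, and it removes the dependence on $n$.

Section 2 describes the method and gives the counterexamples. Section 3 contains the convergence analysis, and Section 4 concludes.

## 2. Orthant-Based Methods and Problems in the Existing Line Searches

We consider
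$$\min_{x\in\mathbb R^n}\ \{f(x)=l(x)+\lambda\|x\|_1\},\tag{1}$$
where $\lambda>0$, $l$ is bounded below, and $\nabla l$ is $L$-Lipschitz. The minimum value is $f^*$. A *Lasso problem* is the case $l(x)=\frac12x^TAx-b^Tx$ with $A\succ0$. Its condition number is that of $A$. All statements refer to exact arithmetic.

### 2.1. Basics of Orthant-Based Methods

At a point $x$, let $-v$ be the pseudo-gradient, that is, the minimum-norm element of $\nabla l(x)+\lambda\partial\|x\|_1$. Let $\sigma$ be the sign function. Set $\xi_i=\sigma(x_i)$ if $x_i\ne0$, and $\xi_i=\sigma(v_i)$ otherwise. With $F=\{i:\xi_i\neq0\}$, we have
$$v_i=-\nabla_il(x)-\lambda\xi_i\quad(i\in F),\qquad v_i=0\quad(i\notin F).\tag{2}$$
Let $\pi(z;y)$ keep $z_i$ when $\sigma(z_i)=\sigma(y_i)$ and replace it by zero otherwise. Then $\pi(\cdot;\xi)$ is the Euclidean projection onto the closed orthant face defined by $\xi$.

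**Algorithm 1** (one iteration, from $x=x^k$)

1. Compute $v,\xi,F$. If $v=0$, stop and regard the sequence as constant from then on.
2. Choose a symmetric positive definite $H$. Set $d_F=Hv_F$, and $d_i=0$ for $i\notin F$.
3. Set $p=d$. (The aligned variant sets $p=\pi(d;v)$.)
4. Define $x(\alpha)=\pi(x+\alpha p;\xi)$ and $s(\alpha)=x(\alpha)-x$.
5. Set $x^{k+1}=x(\alpha)$ for the first trial step $\alpha$ that passes the acceptance test.

The *Newton method* is the case $H=([\nabla^2l(x)]_{FF})^{-1}$ and $p=d$. Fix $\gamma\in(0,1/2)$ and write $Q=v^Td$. We treat the tests of Andrew & Gao (2007) and Gong & Ye (2015), respectively:
$$f(x(\alpha))\le f(x)-\gamma\,v^Ts(\alpha),\tag{A}$$
$$f(x(\alpha))\le f(x)-\gamma\alpha Q.\tag{B}$$
Put $(\gamma_1,\gamma_2)=(\gamma,0)$ for (A) and $(\gamma_1,\gamma_2)=(0,\gamma)$ for (B).

There are two standard ways to generate trial steps (Nocedal & Wright, 2006, Chapter 3).

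- The **fixed rule** tries a list $1=\tau_0>\tau_1>\cdots$ tending to zero. Geometric backtracking is $\tau_j=\beta^j$.
- The **interpolation rule** starts at $1$. After rejecting $\alpha$, it tries the point of $[\alpha/10,\alpha/2]$ that minimizes the parabola with value $f(x)$ and slope $-Q$ at $0$, and value $f(x(\alpha))$ at $\alpha$.

Define the breakpoint $t_i=|x_i|/|p_i|$ if $\xi_ip_i<0$, and $t_i=\infty$ otherwise. Note that $t_i>0$ whenever $v_ip_i>0$. Also define
$$P=\sum_i(v_ip_i)_+,\qquad N=\sum_i(-v_ip_i)_+,\qquad r=\frac{N+\gamma_2Q}{P},$$
$$\psi(\alpha)=v^Ts(\alpha)-\gamma_2\alpha Q,\qquad \mathcal R(\alpha)=l(x(\alpha))-l(x)-\nabla l(x)^Ts(\alpha).$$
We have $P-N\ge Q>0$, with $P-N=Q$ when $p=d$. The threshold will be
$$\rho(\kappa)=\gamma_2+(1-\gamma_2)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2.$$

**Proposition 1** *(i) We have $s_i(\alpha)=\min(\alpha,t_i)p_i$ and $f(x(\alpha))=f(x)-v^Ts(\alpha)+\mathcal R(\alpha)$. A step passes the test if and only if*
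$$\mathcal R(\alpha)\le(1-\gamma_1)\psi(\alpha).\tag{3}$$
*(ii) If $mI\preceq H\preceq MI$, then $Q\ge m\|v\|^2$, $\|p\|^2\le MQ$ and $r\le\rho(M/m)$. For the aligned variant, $r\le\gamma_2$.*

**Proof** (i) The formula for $s$ follows from the definition of $\pi$. On the closed face, $\|z\|_1=\xi^Tz$. Hence Eq. (2) gives the formula for $f$, as in Proposition 4 of Gong & Ye (2015). Substituting it into either test gives Eq. (3).

(ii) The first two bounds follow from $Q=v_F^THv_F$ and $\|p\|\le\|d\|$. For the third we use the argument behind the Kantorovich inequality. Since $(H-mI)(MI-H)\succeq0$,
$$2\sqrt{mM}\,\|v\|\|d\|\le\|d\|^2+mM\|v\|^2\le(m+M)Q.$$
For $p=d$, substitute $P+N\le\|v\|\|d\|$ and $Q=P-N$. This gives
$$\frac NP\le\left(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\right)^2,$$
and $r=\gamma_2+(1-\gamma_2)N/P$. With alignment, $N=0$ and $Q\le P$. ∎

### 2.2. Failure of Fixed Backtracking

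If the coordinate that supplies the descent reaches zero, the projected path can turn uphill. A line search may then stop short of the breakpoint at every iteration.

Call a point $x$ of a Lasso problem *blocked* if:

- $x_1,x_2>0$, all other entries vanish, and $v_1,v_2<0$;
- the Newton direction has $p_1<0<p_2$, and $t:=x_1/|p_1|<1$;
- $|\nabla_il|<\lambda$ for all $i>2$ on the segment $[x,x+tp]$.

At such a point $F=\{1,2\}$, $P=v_1p_1$ and $N=-v_2p_2$. Define
$$\nu=\frac{2P}{Q},\qquad \phi(u)=\frac1Q\,(up_1,\,p_2)\,A_{FF}\,(up_1,\,p_2)^T>0.$$

**Proposition 2** *Apply the Newton method at a blocked point.*

*(i) For $\alpha\ge t$, we have $\psi(\alpha)=P(t-r\alpha)$ and $\mathcal R(\alpha)=\frac12\alpha^2Q\,\phi(t/\alpha)$.*

*(ii) Every $\alpha<t$ passes the test. The point $x(\alpha)$ is blocked, has the same $r,\nu,\phi$, and has breakpoint*
$$t^+=\frac{t-\alpha}{1-\alpha}.\tag{4}$$

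*(iii) If every accepted step is smaller than the current breakpoint, the iterates converge to a non-optimal point.*

**Proof** Part (i) follows from $s_F(\alpha)=(tp_1,\alpha p_2)^T$.

For $\alpha<t$, we have $v^Ts=\alpha Q$, and $f$ decreases by $\alpha Q(1-\alpha/2)>\gamma\alpha Q$. Since $v_F=A_{FF}p_F$, the step multiplies both $v$ and $p$ by $1-\alpha$. The endpoint $x+tp$ is unchanged. This proves (ii).

In (iii), the iterates move monotonically along $[x,x+tp]$, so they converge. At the limit, the second coordinate is positive and the second entry of $v$ is at most $(1-t)v_2<0$. ∎

We next construct blocked points that attain the bound in Proposition 1.

**Proposition 3** *Let $\theta,t\in(0,1)$ and $\kappa=(1+\theta)^2/(1-\theta)^2$.*

*(i) Some two-variable Lasso problem with condition number $\kappa$ has a blocked point with breakpoint $t$ and $N/P=\theta^2$. Thus $r=\rho(\kappa)$.*

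*(ii) On some three-variable Lasso problem with condition number arbitrarily close to $\kappa$, the Newton method reaches such a point from $x^0=0$ by an accepted unit step. For all nearby data $(A,b,\lambda)$, the unit step is accepted and leads to a blocked point that depends continuously on the data.*

*In both constructions, $\nu$ and $\phi$ do not depend on $t$.*

**Proof** Let
$$B=\begin{pmatrix}1+\theta^2&2\theta\\2\theta&1+\theta^2\end{pmatrix},\qquad p=\begin{pmatrix}-1\\\theta\end{pmatrix},\qquad Bp=-(1-\theta^2)\begin{pmatrix}1\\\theta\end{pmatrix}.\tag{5}$$
The eigenvalues of $B$ are $(1\pm\theta)^2$.

(i) Take $A=B$, $x=(t,1)^T$ and $b=B(x+p)+\lambda\mathbf 1$. Then $v=Bp$, and the claims follow from Eq. (5).

(ii) For small $\varepsilon\in(0,1)$ and then large $X$, take
$$A=\begin{pmatrix}B&-\varepsilon Bp\\-\varepsilon(Bp)^T&1\end{pmatrix},\qquad z=\begin{pmatrix}t\\X\\-1/\varepsilon\end{pmatrix},\qquad\lambda=\frac1\varepsilon,\qquad b=Az+\lambda\mathbf 1.$$
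The condition number tends to $\kappa$ as $\varepsilon\to0$. The second column of $A$ is positive, so $Az>0$ for large $X$. At the origin we therefore have $v=Az$, $d=z$ and $x(1)=(t,X,0)^T$. Each of $Q$, $v^Ts(1)$ and $2\mathcal R(1)$ equals $B_{22}X^2+O(X)$. Since $\gamma<1/2$, the unit step passes strictly for large $X$.

At $x^1=x(1)$ we have $(v_1,v_2)^T=Bp$. At $x^1+\alpha(p_1,p_2,0)^T$ with $0\le\alpha\le1$, the third gradient entry is $-\alpha\varepsilon(1-\theta^2)^2$, whose modulus is below $\lambda$. Hence $x^1$ is blocked. All the inequalities used are strict, including $z_3<0$, so they persist for nearby data. ∎

**Theorem 1** *Let $\kappa>1$. Use either test and a fixed rule with $\tau_j\le\rho(\kappa)\tau_{j-1}$ for infinitely many $j$. Each of the following converges to a non-optimal point:*

*(a) the Newton method on some two-variable Lasso problem with condition number $\kappa$;*

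*(b) the Newton method from $x^0=0$ on some three-variable Lasso problem with condition number arbitrarily close to $\kappa$;*

*(c) the unaligned method with BFGS or L-BFGS matrices and $H^0=I$, on some two-variable Lasso problem with condition number $\kappa$.*

**Proof** We use Proposition 3, so that $r=\rho(\kappa)$, and only $t$ remains to be chosen. Put $c=\min\{1-r,\ \nu^{-1}\min_{[0,1]}\phi\}>0$. By Proposition 2(i) and Eq. (3),
$$\alpha\ge t\ \text{ and }\ t<r\alpha+c\alpha^2\quad\Longrightarrow\quad\alpha\text{ is rejected}.\tag{6}$$
Among the $\tau_j$ with $\tau_j\le r\tau_{j-1}$, select $a_0>a_1>\cdots$ decreasing so quickly that $\sum_{i>k}a_i<ca_k^2$ for all $k$. Define
$$t^k=1-\prod_{i\ge k}(1-a_i).$$
Then $t^k<1$ and $a_k<t^k<a_k+ca_k^2$.

Suppose that the current breakpoint is $t^k$. Every trial step $\alpha>a_k$ satisfies $r\alpha\ge a_k$. Hence $t^k<r\alpha+c\alpha^2\le\alpha$, and Eq. (6) rejects it. The step $a_k$ is accepted, and by Eq. (4) the new breakpoint is $t^{k+1}$. Taking $t=t^0$ and applying Proposition 2(iii) proves (a) and (b). Part (c) is proved in Supplement A. ∎

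### 2.3. Stable Failure of Interpolation

Theorem 1 prescribes $t$ exactly. Interpolation needs no such tuning, because its trial steps respond to $t$ and can correct a perturbation.

Consider a blocked point with $5<\nu<5.05$. Then $r\ge N/P=1-2/\nu>3/5$. For $\alpha\ge t$, Propositions 1 and 2 give
$$f(x(\alpha))-f(x)+\alpha Q=P(\alpha-t)+\tfrac12\alpha^2Q\,\phi(t/\alpha).$$
The interpolating parabola has its minimum at $\alpha^2Q$ divided by twice this quantity. Write $u_j=t/\alpha_j$. As long as $u_j\le1$, the trial steps therefore follow the recursion
$$\alpha_0=1,\qquad\alpha_{j+1}=\alpha_j/\chi_j,\qquad\chi_j=\operatorname{proj}_{[2,10]}\big(\nu(1-u_j)+\alpha_j\phi(u_j)\big).\tag{7}$$
For small $\alpha_j$, the $u_j$ nearly follow the logistic map $g(u)=\nu u(1-u)$. We use the classical linearizing coordinate of Koenigs (1884).

Let $\iota:[0,1]\to[0,1/2)$ be the inverse branch of $g$ that fixes zero. Since $g(0.28)>1$, we have $0<\iota'<1/2$. With $\iota^i$ denoting the $i$-th iterate, the product
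$$\mathcal K(u)=u\prod_{i\ge1}\big(1-\iota^i(u)\big)^{-1}$$
therefore converges in $C^1[0,1]$ and depends continuously on $\nu$. The function $\mathcal K(u)/u$ is increasing and tends to $1$ as $u\to0$. Since $\nu\,\iota(u)(1-\iota(u))=u$, there is a constant $C_0$ such that
$$\mathcal K(u)=\nu\,\mathcal K(\iota(u)),\qquad1\le\frac{u\mathcal K'(u)}{\mathcal K(u)}\le C_0.\tag{8}$$

The next proposition describes the end of a long line search. Its proof is in Supplement B.

**Proposition 4** *There is $\Gamma>0$, depending continuously on $(\nu,\phi)$, with the following property. If $u\in[1/2,3/5]$ and $\Gamma\nu^jt=\mathcal K(u)$, then Eq. (7) gives $u_j=u+o(1)$ as $j\to\infty$. The error is uniform in $u$ and locally uniform in $(\nu,\phi)$.*

**Proposition 5** *Let $5<\nu<5.05$. There are a closed interval $I\subset(1/2,3/5)$ of positive length and an integer $j_0$ with the following property. From a blocked point with*
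$$\Gamma\nu^jt\in\mathcal K(I)\quad\text{for some }j\ge j_0,\tag{9}$$
*the Newton method with the interpolation rule converges to a non-optimal point. The same $I$ and $j_0$ work for all nearby $(\nu,\phi)$.*

**Proof** Define
$$h(u)=\nu\Big(1-\frac1{g(u)}\Big)=\nu-\frac1{u(1-u)}.$$
Since $20/81<1/(\nu-1)<1/4$, there is $u^*\in(1/2,5/9)$ with $h(u^*)=1$. At this point,
$$0<-u^*h'(u^*)=\frac{2u^*-1}{u^*(1-u^*)^2}<\frac{81}{80}.$$
The map $S=\mathcal K^{-1}\circ(h\mathcal K)$ fixes $u^*$. By Eq. (8),
$$S'(u^*)=1+h'(u^*)\frac{\mathcal K(u^*)}{\mathcal K'(u^*)}\in\Big(-\frac1{80},\,1\Big).$$
So for a small closed interval $I$ centered at $u^*$, the function $h\mathcal K$ maps $I$ into the interior of $\mathcal K(I)$. This persists, with a uniform margin, for nearby $\nu$.

Now let $\Gamma\nu^jt=\mathcal K(u)$ with $u\in I$ and $j$ large. Proposition 4 gives $u_0<\cdots<u_j<3/5<r$. Thus $\psi(\alpha_i)<0$ for all $i\le j$, and these trials are rejected. Next, $u_{j+1}=g(u)+o(1)>1$, because $g>6/5$ on $I$. Hence $\alpha_{j+1}<t$, and this step is accepted. By Eq. (4),
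$$\Gamma\nu^{j+1}t^+=\nu\,\mathcal K(u)\,\frac{1-1/u_{j+1}}{1-\alpha_{j+1}}=h(u)\mathcal K(u)+o(1).$$
For $j_0$ large enough, the new point satisfies Eq. (9) with $j+1$ in place of $j$. Induction and Proposition 2 finish the proof. ∎

**Theorem 2** *Use the Newton method with the interpolation rule and either test.*

*(a) Consider any two-variable Lasso problem with*
$$|A_{12}|>\tfrac{\sqrt{15}}4\sqrt{A_{11}A_{22}}$$
*whose solution satisfies $x_2^*\ne0$ and $|\nabla_1l(x^*)|<\lambda$. The method converges to a non-optimal point from a nonempty open set of starting points.*

*(b) For every $n\ge3$, there is a nonempty open set of Lasso data $(A,b,\lambda)$, with condition numbers below $64$, on which the method started at $x^0=0$ converges to a non-optimal point.*

**Proof** (a) The hypothesis implies $x_1^*=0$. The method commutes with sign changes of coordinates, so we may assume $x_2^*>0$ and $A_{12}>0$. Write $A=\Sigma B\Sigma$, with $\Sigma$ positive diagonal and $B$ as in Eq. (5). The correlation is $2\theta/(1+\theta^2)$, so $\theta^2>3/5$.

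For $0<\vartheta\le\theta$, let $\hat p=\Sigma^{-1}(-1,\vartheta)^T$. Both entries of $A\hat p$ are negative. As $\vartheta$ increases from $0$ to $\theta$, the ratio $N/P$ of the pair $(v,p)=(A\hat p,\hat p)$ varies continuously from $0$ to $\theta^2$. Fix $\vartheta$ so that $\nu=2/(1-N/P)$ lies in $(5,5.05)$.

Let $z=A^{-1}(b-\lambda\mathbf 1)$. Then $A(z-x^*)=-(\nabla_1l(x^*)+\lambda)e_1$, which gives $z_1<0$. For small $t>0$, set
$$p=\frac{z_1}{(1-t)\hat p_1}\,\hat p,\qquad x=z-p.$$
Then $x_1=t|p_1|$ and $[A(x-x^*)]_2=-(Ap)_2>0$. Hence $x_2>x_2^*-A_{21}x_1/A_{22}$, which is positive for small $t$. So $x$ is blocked, with $v=Ap$ and breakpoint $t$, and $(\nu,\phi)$ is independent of $t$.

Choose $j$ large and choose $t$ so that $\Gamma\nu^jt$ is interior to $\mathcal K(I)$. By continuity, Proposition 5 applies at all nearby starting points.

(b) Choose $\theta$ with $2/(1-\theta^2)\in(5,5.05)$, which gives $\kappa<64$. Apply Proposition 3(ii) with $t$ chosen as in (a). Proposition 5 then applies at $x^1$ for all nearby data.

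For $n>3$, append an identity block to $A$ and zeros to $b$. For nearby data, the added gradient entries have modulus below $\lambda$ at the origin and on the whole segment. The added coordinates therefore stay at zero. ∎

## 3. Convergence Analysis

We now allow both choices of $p$ in Algorithm 1.

**Assumption 1** *There are $0<m\le M$ with $mI\preceq H^k\preceq MI$ for all $k$. If test (A) is used, $l$ is convex.*

Test (B) requires no convexity. Set $\rho=\rho(M/m)$ for the unaligned method and $\rho=\gamma_2$ for the aligned variant. In both cases $r\le\rho<1$.

For $\omega\in(\rho,1]$, let $T(\omega)$ be the smallest $t\in(0,\infty]$ such that
$$\sum_{i:\ v_ip_i>0,\ t_i\le t}v_ip_i\ \ge\ \tfrac12(\omega-r)P.\tag{10}$$
For any $\beta\in(0,1)$, we introduce two further rules.

- The **breakpoint rule** tries the numbers $\{\beta^j:j\ge0\}\cup\{\min(1,T(1))\}$ in decreasing order.
- The **random rule** tries $1,\beta^U,\beta^{1+U},\dots$, where $U$ is uniform on $(0,1)$ and is drawn afresh after $H^k$ has been chosen.

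Computing $T(1)$ is a weighted selection problem. Neither rule needs $L$, $m$, $M$ or an active-set tolerance.

### 3.1. A Window of Acceptable Steps

For an accepted step $\alpha$, write
$$x^+=x(\alpha),\qquad\Delta=f(x)-f(x^+),\qquad\mathcal D=\{i:v_ip_i>0,\ t_i\le\alpha\}.$$

**Proposition 6** *Under Assumption 1, let $\omega\in(\rho,1]$, $T=T(\omega)$ and $\delta=(1-\gamma)(\omega-\rho)/(1-\rho)$.*

*(i) Every positive $\alpha\le\min\{T/\omega,\ \delta/(LM)\}$ passes the test.*

*(ii) If the accepted step has $\alpha<T$, then $\Delta\ge\gamma\alpha Q/2$.*

*(iii) If it has $\alpha\ge T$, then $\|v_{\mathcal D}\|^2\ge\delta^2Q/(4M)$.*

**Proof** Put $G=(\omega-r)P$. We have $(1-r)P\ge(1-\gamma_2)Q$, and $(\omega-r)/(1-r)$ is nonincreasing in $r$. Therefore
$$(1-\gamma_1)G\ge\delta Q,\qquad G\le P-N.$$
By the minimality of $T$, the positive terms $v_ip_i$ with $t_i\ge T$ sum to at least $P-G/2$.

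(i) If $\alpha\le T/\omega$, each of these terms has $\min(\alpha,t_i)\ge\omega\alpha$. Hence
$$\psi(\alpha)\ge\omega\alpha(P-G/2)-\alpha rP\ge\alpha G/2.$$
If also $\alpha\le\delta/(LM)$, then $\mathcal R(\alpha)\le\frac L2\alpha^2MQ\le\frac12\alpha\delta Q$. This proves Eq. (3).

(ii) For $\alpha<T$, we have $v^Ts(\alpha)\ge\alpha(P-G/2-N)\ge\alpha Q/2$. Either test now gives the claim.

(iii) By Eq. (10), $\|v_{\mathcal D}\|\,\|p\|\ge G/2\ge\delta Q/2$. Now use $\|p\|^2\le MQ$. ∎

By part (i), every line search terminates. The remaining issue is whether it skips the window $[T,T/\omega]$.

**Proposition 7** *Under Assumption 1, use the breakpoint rule, the random rule, or a fixed rule with $\liminf_j\tau_{j+1}/\tau_j>\rho$. There are $\omega\in(\rho,1]$, $a>0$ and $q\in(0,1]$, depending only on the rule and on $L,m,M,\gamma$, such that the accepted step satisfies*
$$\alpha\ge\min\{T(\omega),a\}\tag{11}$$
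*with conditional probability at least $q$ at each iteration. For the deterministic rules, Eq. (11) always holds and $q=1$.*

**Proof** The accepted step is at least as large as any listed step that passes the test. We apply Proposition 6(i) in three cases.

(a) *Breakpoint rule.* Take $\omega=1$ and $a_0=\min\{1,\delta/(LM)\}$. If $T\le a_0$, then $T$ is listed and passes. Otherwise, some power of $\beta$ lies in $[\beta a_0,a_0]$ and passes. Take $a=\beta a_0$.

(b) *Fixed rule.* Choose $\omega\in(\rho,1)$ and $j_1$ with $\tau_{j+1}\ge\omega\tau_j$ for all $j\ge j_1$. Put $\bar\alpha=\min\{T/\omega,\delta/(LM),\tau_{j_1}\}$. Some $\tau_j$ lies in $[\omega\bar\alpha,\bar\alpha]$ and passes. Take $a=\omega\min\{\delta/(LM),\tau_{j_1}\}$.

(c) *Random rule.* Take $\omega=(1+\rho)/2$ and $\bar\alpha=\min\{T/\omega,\delta/(LM),1\}$. Some $\beta^{j+U}$ lies in $[\omega\bar\alpha,\bar\alpha]$ with probability $q=\min\{1,\ln\omega/\ln\beta\}$. Take $a=\omega\min\{\delta/(LM),1\}$. ∎

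### 3.2. Convergence Proof

A step covered by Proposition 6(iii) may barely decrease $f$. We measure its progress by the part of $v$ that points toward zero:
$$w_i(x)=\begin{cases}\big(\sigma(x_i)\nabla_il(x)+\lambda\big)_+,&x_i\ne0,\\0,&x_i=0.\end{cases}$$
Thus $w_i=|v_i|$ if $x_iv_i<0$, and $w_i=0$ otherwise. In particular $\|w\|\le\|v\|$. Although $w$ is discontinuous, its jumps during an iteration can only be downward.

**Proposition 8** *Under Assumption 1, let $y=\nabla l(x^+)-\nabla l(x)$ and $C=\max\{2,LM\}/\gamma$. Every accepted step $\alpha\le1$ satisfies*
$$\|w(x^+)\|\le\sqrt{\|w(x)\|^2-\|v_{\mathcal D}\|^2}+\|y\|,\qquad\|y\|^2\le CL\Delta.$$

**Proof** Define $\tilde w$ by the formula for $w(x^+)$, with $\nabla l(x)$ in place of $\nabla l(x^+)$. Then $\|w(x^+)-\tilde w\|\le\|y\|$. There are three cases.

1. If $x_i^+=0$, then $\tilde w_i=0$.
2. If $x_i$ and $x_i^+$ are both nonzero, they have the same sign, so $\tilde w_i=w_i(x)$.
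3. If $x_i=0\ne x_i^+$, then $\sigma(x_i^+)=\sigma(v_i)$. By Eq. (2), $\sigma(x_i^+)\nabla_il(x)+\lambda=-|v_i|$, so $\tilde w_i=0$.

Each $i\in\mathcal D$ has $x_iv_i<0$ and $x_i^+=0$. Hence $\|\tilde w\|^2\le\|w(x)\|^2-\|v_{\mathcal D}\|^2$, which proves the first inequality.

Under (B), we have $\|y\|^2\le L^2\alpha^2MQ\le L^2M\Delta/\gamma$. Under (A), convexity and smoothness give $\|y\|^2\le2L\mathcal R(\alpha)$ (Nesterov, 2004, Theorem 2.1.5). Eq. (3) and the test then give $0\le\mathcal R(\alpha)\le v^Ts(\alpha)\le\Delta/\gamma$. ∎

With $\omega,a,q$ from Proposition 7 and the corresponding $\delta$, define
$$\eta=\frac{qm}2\min\Big\{\frac{\gamma aL}2,\frac{\delta^2}{4M}\Big\},\qquad\Lambda=L\big(1+C(1+1/\eta)\big),$$
$$\Phi^k=f(x^k)-f^*+\frac{\|w(x^k)\|^2}{\Lambda}.$$
Neither $\eta$ nor $\Lambda$ depends on $n$ or $\lambda$. If $x^0=0$, then $\Phi^0=f(0)-f^*$.

**Theorem 3** *Under the hypotheses of Proposition 7, the following hold. Expectations can be omitted for the deterministic rules.*

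*(a) We have $\sum_{k\ge0}\mathbb E\|v^k\|^2\le\Lambda\Phi^0/\eta$. Almost surely, $v^k\to0$, the iterates are bounded, and every limit point is stationary.*

*(b) Suppose $l$ is convex. Let $R$ be the largest distance from a point of $\{f\le f(x^0)\}$ to the solution set. For $k\ge1$,*
$$\mathbb Ef(x^k)-f^*\le\frac{(R\sqrt\Lambda+\sqrt{\Phi^0})^2}{\eta k}.$$

*(c) Suppose $\|v\|^2\ge2\mu(f-f^*)$ on $\{f\le f(x^0)\}$ for some $\mu>0$, as holds when $l$ is $\mu$-strongly convex. Then*
$$\mathbb Ef(x^k)-f^*\le\Big(1-\frac{2\mu\eta}{\Lambda+2\mu}\Big)^k\Phi^0.$$

**Proof** Square the first inequality of Proposition 8. Using $\|w\|\le\|v\|$ and $2\|v\|\|y\|\le\eta\|v\|^2+\|y\|^2/\eta$, we obtain
$$\|w(x^+)\|^2\le\|w(x)\|^2-\|v_{\mathcal D}\|^2+\eta\|v\|^2+(1+1/\eta)CL\Delta.$$
By the choice of $\Lambda$,
$$\Lambda(\Phi^k-\Phi^{k+1})\ge L\Delta+\|v_{\mathcal D}\|^2-\eta\|v^k\|^2.$$
The quantity $L\Delta+\|v_{\mathcal D}\|^2$ is always nonnegative. When Eq. (11) holds, Proposition 6 and $Q\ge m\|v\|^2$ show that it is at least $(2\eta/q)\|v^k\|^2$. Writing $\varphi_k=\mathbb E\Phi^k$ and $e_k=\mathbb E\|v^k\|^2$, we conclude that
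$$\varphi_{k+1}\le\varphi_k-\frac\eta\Lambda\,e_k.\tag{12}$$

(a) Summing Eq. (12) gives the bound, so $\sum_k\|v^k\|^2<\infty$ almost surely. The iterates are bounded because $f$ is coercive and $\Delta\ge0$. Limit points are stationary because $\nabla l+\lambda\partial\|\cdot\|_1$ has a closed graph.

(b) Convexity gives $\mathbb Ef(x^k)-f^*\le R\sqrt{e_k}$. Also,
$$\mathbb E\|w(x^k)\|^2/\Lambda\le\min\{\Phi^0,e_k/\Lambda\}\le\sqrt{\Phi^0e_k/\Lambda}.$$
Hence $\varphi_k\le(R+\sqrt{\Phi^0/\Lambda})\sqrt{e_k}$. By Eq. (12), as long as $\varphi_k$ is positive, $1/\varphi_k$ increases by at least $\eta/(R\sqrt\Lambda+\sqrt{\Phi^0})^2$ per iteration.

(c) Here $\varphi_k\le\big(\frac1{2\mu}+\frac1\Lambda\big)e_k$. Substitute this into Eq. (12). ∎

The positive and negative results meet exactly.

**Corollary 1** *Consider the unaligned method with either test.*

*(a) Let $\kappa>1$. Geometric backtracking gives $v^k\to0$ in every run satisfying Assumption 1 with $M/m\le\kappa$ if and only if $\beta>\rho(\kappa)$. For test (A) and $\beta=1/2$, this condition is $\kappa<17+12\sqrt2$.*

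*(b) A fixed rule has this property for every $\kappa$ if and only if $\tau_{j+1}/\tau_j\to1$.*

**Proof** Sufficiency follows from Theorem 3 and necessity from Theorem 1(a). For (b), note that $\rho(\kappa)\uparrow1$ as $\kappa\to\infty$. ∎

**Remark 1** *Alignment lowers the threshold in Theorem 3 to $\gamma_2$. Under the eigenvalue bounds imposed by Gong & Ye (2015), their GD-step can therefore be deleted whenever $\beta>\gamma$. This includes their experimental setting $\beta=0.2$, $\gamma=10^{-2}$.*

**Remark 2** *Theorem 3 and Corollary 1 also hold for the projected Newton method with exact active sets on bound-constrained problems (Supplement C).*

### 3.3. Local Convergence

The repaired line searches still try the unit step first, so they keep the local speed of Newton's method.

**Theorem 4** *Let $l$ be twice continuously differentiable, with $\mu I\preceq\nabla^2l\preceq LI$ for some $\mu>0$. Run the Newton method from any point, with any rule in Proposition 7. Almost surely, the iterates converge superlinearly to the solution $x^*$. The convergence is quadratic if $\nabla^2l$ is Lipschitz near $x^*$, and finite for Lasso problems.*

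**Proof** Assumption 1 holds with $m=1/L$ and $M=1/\mu$. By Theorem 3, $v^k\to0$, and hence $x^k\to x^*$. Suppose that $x^k\neq x^*$.

For $i\in F^k$, Eq. (2) shows that $\nabla_il(x^*)+\lambda\xi_i^k$ tends to zero. It takes at most two values, so it equals zero for large $k$. Also, $\xi_i^k=\sigma(x_i^*)$ for large $k$ whenever $x_i^*\ne0$. Thus $x^*$ lies in the current closed face, and $e=x^*-x^k$ is supported on $F=F^k$.

With $B^k=\nabla^2l(x^k)$, it follows that
$$v_F^k=[\nabla l(x^*)-\nabla l(x^k)]_F=B^k_{FF}e_F+o(\|e\|).$$
Hence $d^k=e+o(\|e\|)$. The projection onto the face is nonexpansive and fixes $x^*$, so
$$\|x^k(1)-x^*\|\le\|d^k-e\|=o(\|e\|).$$
Each of $Q$, $v^Ts(1)$ and $2\mathcal R(1)$ is therefore $(1+o(1))e^TB^ke$. Since $\gamma<1/2$, the unit step passes for large $k$. The error $d^k-e$ is $O(\|e\|^2)$ for a Lipschitz Hessian, and it is zero for a quadratic loss. ∎

## 4. Conclusions

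The convergence of orthant-based Newton methods is decided by the line search. Interpolation can fail on an open set of Lasso problems, and geometric backtracking loses its guarantee at an explicit condition number. One extra trial step or one random number per iteration restores convergence, without a gradient step or an $\epsilon$-active set.

Several questions remain. The open sets in Theorem 2 may be small, and we have not measured how often they are met in practice. We do not know whether step halving can fail on a set of Lasso data of positive measure. Finally, Theorem 3 counts iterations rather than function evaluations, and we do not claim that its dependence on the condition number is optimal.

## References

Andrew, G. and Gao, J. Scalable training of $\ell_1$-regularized log-linear models. In *ICML*, 2007.

Bertsekas, D. P. Projected Newton methods for optimization problems with simple constraints. *SIAM Journal on Control and Optimization*, 20(2), 1982.

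Bottou, L., Curtis, F. E., and Nocedal, J. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2), 2018.

Byrd, R. H., Chin, G. M., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134(1), 2012.

Byrd, R. H., Nocedal, J., and Oztoprak, F. An inexact successive quadratic approximation method for convex $\ell_1$ regularized optimization. arXiv:1309.3529, 2013.

Chen, T., Curtis, F. E., and Robinson, D. P. A reduced-space algorithm for minimizing $\ell_1$-regularized convex functions. *SIAM Journal on Optimization*, 27(3), 2017.

Gong, P. and Ye, J. A modified orthant-wise limited memory quasi-Newton method with convergence analysis. In *ICML*, 2015.

Keskar, N. S., Nocedal, J., Öztoprak, F., and Wächter, A. A second-order method for convex $\ell_1$-regularized optimization with active-set prediction. *Optimization Methods and Software*, 31(3), 2016.

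Koenigs, G. Recherches sur les intégrales de certaines équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*, 1884.

Lacoste-Julien, S. and Jaggi, M. On the global linear convergence of Frank–Wolfe optimization variants. In *NIPS*, 2015.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Nghia, T. T. A., Vo, N. V., and Vu, K. V. H. A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992, 2026.

Nocedal, J. and Wright, S. J. *Numerical Optimization*. Springer, 2nd edition, 2006.

Olsen, P., Oztoprak, F., Nocedal, J., and Rennie, S. Newton-like methods for sparse inverse covariance estimation. In *NIPS*, 2012.

Schmidt, M., Kim, D., and Sra, S. Projected Newton-type methods in machine learning. In *Optimization for Machine Learning*. MIT Press, 2011.

Wolfe, P. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16(4), 1972.

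Wu, H. and Xie, Y. A study on two-metric projection methods. arXiv:2409.05321, 2024.

Wu, H. and Xie, Y. On the resolution of $\ell_1$-norm minimization via a two-metric adaptive projection method. arXiv:2504.12260, 2025.

# Supplementary Material

## A. Proof of Theorem 1(c)

Let $s^k=x^{k+1}-x^k$ and $y^k=As^k$. We use only three properties of the update: $H^{k+1}$ is symmetric positive definite, it is computed from the stored pairs $(s^j,y^j)$, and $H^{k+1}y^k=s^k$.

Take $B$ and $p$ from Eq. (5). Let $e=(-\theta,1)^T$ and $A=(e^Te/e^TBe)B$. Then $(I-A)e$ is orthogonal to $e$, so it is a multiple of $(1,\theta)^T$. The multiple is negative, because $Be=(1-\theta^2)(\theta,1)^T$. Hence $\zeta(I-A)e=Ap$ for some $\zeta>0$. Set
$$x^1=(t,\,1+\zeta)^T,\qquad x^0=x^1-\zeta e,\qquad b=A(x^1+p)+\lambda\mathbf 1.$$
Both points are positive, and $v^0=A(p+\zeta e)=\zeta e$. Since $H^0=I$, the unit step leads from $x^0$ to $x^1$. It decreases $f$ by $\|v^0\|^2/2$ and is accepted. The point $x^1$ is blocked, with $v^1=Ap$ and $r=\rho(\kappa)$.

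Both $(y^0)^TH^1v^1$ and $(y^0)^Tp$ equal $(s^0)^Tv^1=0$. In two dimensions this forces $H^1v^1=\varsigma p$, and positive definiteness gives $\varsigma>0$. The number $\varsigma$ does not depend on $t$, because $s^0$, $y^0$ and $v^1$ do not. So this iteration is a Newton iteration with trial steps $\varsigma\tau_j$, which have the original ratios.

After any step along $p$ that stops short of the breakpoint, $v^{k+1}$ is parallel to $y^k$. The secant equation then gives $H^{k+1}v^{k+1}=A^{-1}v^{k+1}$. All later directions are therefore Newton directions.

Now repeat the proof of Theorem 1(a), choosing $a_0<1$ among the numbers $\varsigma\tau_j$ with $\tau_j\le r\tau_{j-1}$. A trial step greater than one also exceeds $t^0$, so Eq. (6) still rejects it. ∎

## B. Proof of Proposition 4

Let $J\le j$ be the largest index with $u_J\le1$. Since $u_i\le10^it$ and $t\to0$, we have $J\to\infty$.

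Whenever $u_i\le1/2$, the number $\nu(1-u_i)$ lies in $[2,10]$. Since $\alpha_i\le2^{-i}$, Eq. (7) then gives
$$g(u_i)\le u_{i+1}\le g(u_i)\big(1+C_12^{-i}\big),\qquad C_1=\max_{[0,1]}\phi.\tag{13}$$
For $i<J$, we have $u_i\le u_{i+1}/2\le1/2$ and $g(u_i)\le1$. Thus $u_i=\iota(g(u_i))$, and Eqs. (8) and (13) imply
$$0\le\epsilon_i:=\ln\frac{\mathcal K(u_{i+1})}{\nu\,\mathcal K(u_i)}\le C_0C_12^{-i}.$$

Let $\chi_i^0$ be the value of $\chi_i$ at $t=0$. For fixed $i$, the quantity $\epsilon_i$ extends to a jointly continuous function of $(t,\nu,\phi)$ at $t=0$, where it equals $\ln(\chi_i^0/\nu)$. Define
$$\Gamma=\prod_{i\ge0}\frac{\chi_i^0}{\nu}.$$
The summable bound shows that $\Gamma$ is positive and continuous in $(\nu,\phi)$. It also shows that $\sum_{i<J}\epsilon_i\to\ln\Gamma$, with the stated uniformity. Since $u_0=t$ and $\mathcal K(t)/t\to1$, telescoping gives
$$\mathcal K(u_J)=\Gamma\nu^Jt\,(1+o(1))=\nu^{J-j}\mathcal K(u)(1+o(1)).\tag{14}$$

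Suppose that $J<j$. Eqs. (8) and (14), together with $\mathcal K'\ge1$, give $u_J\le\iota(u)+o(1)<1/2$. Eq. (13) then gives $u_{J+1}\le u+o(1)<1$, contradicting the choice of $J$. Hence $J=j$ for large $j$, and Eq. (14) gives $u_j=u+o(1)$. ∎

## C. Bound Constraints

Consider minimizing $f=l$ over a box with nonempty interior, and let $f^*$ be the infimum. We make the following replacements:

- $v$ is the projection of $-\nabla l(x)$ onto the tangent cone;
- $F$ consists of the coordinates that are strictly between their bounds or have $v_i\ne0$;
- $x(\alpha)$ is the projection of $x+\alpha p$ onto the box;
- $t_i$ is the step at which coordinate $i$ reaches the bound toward which it moves.

Since $v_F=-\nabla_Fl(x)$, Proposition 1 holds. Again $t_i>0$ whenever $v_ip_i>0$, so Propositions 6 and 7 hold with the same proofs.

In Proposition 8, take $w_i=|v_i|$. For fixed $x$, this is 1-Lipschitz in $\nabla_il$. With the gradient frozen, a step leaves $w_i$ unchanged for $i\notin F$. For $i\in F$, it cannot raise $w_i$, which already has its largest possible value $|\nabla_il(x)|$. For $i\in\mathcal D$, it sets $w_i$ to zero. This proves Proposition 8. Theorem 3 follows, where boundedness of the iterates and part (b) now require a bounded initial level set.

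Finally, the runs in Theorems 1 and 2(b) stay in the nonnegative orthant, where $f$ equals the quadratic $l(x)+\lambda\mathbf 1^Tx$. Along these runs, the two definitions of $v$, $F$ and $x(\alpha)$ agree. They are therefore also failing runs for nonnegative least squares, and Corollary 1 carries over. ∎
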